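# Neural Feedback of Quasi-Polynomial Size for Nearly Quadratic Control of Linear Systems Modulated by Random Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of deep neural networks that approximate optimal closed-loop control functions is estimated jointly in the dimension, the horizon, and the conditioning of the problem. The system is affine in a controlled state $y$ and in an unconstrained control, and its coefficients depend on a high-dimensional uncontrolled Markov factor. Bilinear systems in which the control multiplies the factor are a special case. The stage costs are strongly convex and, for each value of the factor, their Hessians vary by at most a ratio $\chi$. Let $\kappa$ bound the coefficients and the Riccati matrices of an associated quadratic problem, and let $D$ be the sum of the dimensions, the horizon, $\kappa$, $1/\varepsilon$, and a logarithmic term. For Lipschitz and efficiently computable data, ReLU networks with $D^{O(\log^2\kappa+\sqrt\chi\log(\kappa/\varepsilon))}$ parameters approximate the optimal feedback on bounded sets with error $\varepsilon(1+|y|)$. For bounded $\chi$, this is quasi-polynomial in all the parameters at once. Conversely, a method that accesses the data only by evaluating them needs $D^{\Omega(\log\kappa)}$ evaluations in the worst case, even for bilinear dynamics and quadratic costs.

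**Keywords:** stochastic optimal control, bilinear systems, random coefficients, Riccati equation, deep neural networks, curse of dimensionality.

## 1 Introduction

In many sequential decision problems, the effect of a decision depends on an environment that the decision maker observes but cannot influence. The return of a trade depends on market factors, the yield of a plant on its operating conditions, and the losses of a reservoir on the weather. The state equation then contains products of the control and the environment. Even for quadratic costs, the Riccati equation of such a problem [5] is a nonlinear recursion for a matrix-valued *function* of the environment. Tabulating this function has a cost exponential in the dimension. Evaluating it by nested simulation has a cost exponential in the horizon.

Gnecco and Sanguineti [10] asked whether neural networks mitigate the curse of dimensionality for bilinear stochastic systems with convex costs. Their error bounds are of order $n^{-1/2}$ in the number $n$ of units. However, they require a degree of smoothness that grows with the dimension, and their constants are not estimated in terms of the dimension or the horizon. The size of a good controller is therefore left undetermined.

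Later work controls some of these dependences. Networks of size polynomial in the dimension are known for optimal stopping with a fixed number of stages [11], for certain parabolic Bellman equations on a fixed time interval [12], and for discounted problems with finitely many controls [14]. In convex multistage programming, dynamic stochastic approximation has a cost exponential in the horizon [17]. Cutting-plane methods [3, 16] use convexity of the cost-to-go in the whole state, which factor-dependent coefficients destroy.

The closest approach is that of Zhang and Jaillet [22], who evaluate gradient steps in the space of policies by recursive sampling, and who also give an accelerated version. In such a recursion, the number of gradient steps appears in the exponent of the cost. For the problems considered here, the usual bound on that number is a power of a conditioning parameter $\kappa$. In turn, $\kappa$ can grow with the horizon, for example when a stock is carried over and is costly to adjust.

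We reduce the dependence of the exponent on $\kappa$ from a power to the square of a logarithm. We assume that the factor is uncontrolled, the control is unconstrained, and the data are Lipschitz and efficiently computable. The costs are strongly convex with curvature ratio $\chi$, and $\kappa$ bounds the coefficients and the Riccati matrices (Assumption 2.1). Theorem 4.1 then provides networks of size

$$D^{\,O(\log^2\kappa+\sqrt\chi\,\log(\kappa/\varepsilon))},$$

where $D$ collects the dimensions, the horizon, $\kappa$, and $1/\varepsilon$. For fixed $\kappa,\chi,\varepsilon$, this is polynomial in the dimension and the horizon together. For bounded $\chi$, it is at most $\exp(O(\log^3D))$, so that no parameter causes exponential growth. No discounting, noise density, mixing of the factor, or known stabilizing controller is required. To our knowledge, such a bound is new even for quadratic costs, where $\chi=1$. Theorem 4.3 shows that an exponent of order $\log\kappa$ is unavoidable for methods that, like ours, only evaluate the data.

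The proof first builds a nearly optimal gain for a quadratic reference problem. It does so by continuation from a fully actuated problem, with only $O(\log^2\kappa)$ nested simulations. This gain then serves as a preconditioner for the original problem. Closed-loop costs can have exponentially large variance, so each simulation uses importance sampling guided by the result of the previous one.

Several ingredients have precedents. Policy iteration for quadratic problems is classical [13], as is its local quadratic convergence (see also [6]). Our estimate of the region of convergence uses the dyadic argument for triangular truncation [15]. Continuation has been used for regulators [7] and for scaling $M$-matrices [2]. We also use squared-length sampling as in [20], the derandomization of [1], shifted grids in the spirit of [18], and the recursive evaluation of gradient steps [22]. The lower bound adapts the recursive constructions of quantum query complexity [4, 21] and relies on [8, 9].

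Section 2 introduces the model. Section 3 gives the estimates on optimal and nearly optimal solutions. Section 4 constructs the networks and proves the lower bound, and Section 5 discusses the results. The proofs for Section 3 are in the Appendix.

## 2 The model with random factors

The state is $x_t=(s_t,y_t)$, with *factor* $s_t\in S:=[0,1]^{d_1}$ and controlled part $y_t\in\mathbb R^{d_2}$. The control is $u_t\in\mathbb R^m$. We put $d=d_1+d_2$, $z_t=(y_t,u_t)$ for $t<N$, and $z_N=y_N$. The state equation is

$$s_{t+1}=\varphi_t(s_t,\xi_t),\qquad y_{t+1}=F_t(s_t,\xi_t)z_t+c_t(s_t,\xi_t),\qquad t=0,\dots,N-1,\tag{1}$$

where $F_t=[A_t\ \ B_t]$. The $\xi_t$ are independent and have arbitrary laws, and all the data are measurable. If $\varphi_t,B_t,c_t$ are affine in $s$ and $A_t$ does not depend on $s$, then (1) is bilinear in the sense of [10].

**Problem SOCP.** *Find closed-loop control functions $u_t=g_t^\circ(x_t)$, $t=0,\dots,N-1$, that minimize, subject to (1),*

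$$\mathbb E\sum_{t=0}^N h_t(s_t,z_t).\tag{2}$$

Since the factor is uncontrolled, we normalize $h_t(s,0)=0$. We write $J_t^\circ$ for the optimal cost-to-go and $\tilde J_t$ for the cost-to-go of control functions $\tilde g_t,\dots,\tilde g_{N-1}$. Derivatives of $h_t$ are taken with respect to $z$. Norms are Euclidean or operator norms, $|z|_M^2:=z^TMz$, and logarithms are in base 2. The letter $C$ denotes an absolute constant that may change between occurrences.

Given positive definite weights $M_t(s)$, the *reference problem* has $c_t=0$ and stage costs $|z|^2_{M_t(s)}$. For matrix functions $V=(V_t)$, let

$$G_t^V(s):=M_t(s)+\mathbb E\big[F_t(s,\xi_t)^TV_{t+1}(\varphi_t(s,\xi_t))F_t(s,\xi_t)\big].\tag{3}$$

The optimal cost-to-go of the reference problem is $|y|^2_{P_t(s)}$, where $P_N=M_N$ and

$$|(y,u)|^2_{G_t^P}=|y|^2_{P_t}+|u-K_t^\circ y|^2_{H_t}.\tag{4}$$

Here $H_t$ is the $uu$-block of $G_t^P$, and $K^\circ_t(s)$ is the optimal gain.

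**Assumption 2.1** *There exist $\kappa\ge2$, $\chi\in[1,\kappa]$, $L\ge1$, and symmetric matrices $M_t(s)$ such that the following hold for all arguments.*

*(i) $\|F_t\|$, $|c_t|$, and $|\nabla h_t(s,0)|$ are at most $\kappa$.*

*(ii) $h_t(s,\cdot)\in\mathcal C^2$, $\ I\preceq M_t(s)\preceq\kappa I$, and $M_t(s)\preceq\frac12\nabla^2h_t(s,z)\preceq\chi M_t(s)$.*

*(iii) $P_t(s)\preceq\kappa I$.*

*(iv) $\varphi_t,F_t,c_t,M_t$ are $L$-Lipschitz in $s$, and $\nabla h_t(\cdot,z)$ is $L(1+|z|)$-Lipschitz.*

The ratio $\chi$ measures only the departure of the costs from quadratic ones. A quadratic cost has $\chi=1$, however ill-conditioned it is and however much it varies with $t$ and $s$. Item (iii) is a stabilizability condition: some policy has reference cost at most $\kappa|y|^2$.

We do not allow the control to multiply $y$, because convexity is then lost. For example, $y_1=(1+u)y_0$ with cost $u^2+y_1^2$ gives $J_0^\circ(y)=y^2/(1+y^2)$. This example, taken with $y_0,u\in[-2,2]$, also shows that the convexity assertion of [10, Theorem 3.2] needs additional hypotheses. We do not use that theorem.

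Once an initial stage $t$ and factor $s$ are fixed, adapted square-integrable processes carry the inner product $\langle w,q\rangle=\sum_{j\ge t}\mathbb E\,w_j^Tq_j$. We write $\|w\|$ for its norm, $\|w\|_M^2=\langle w,Mw\rangle$, and $\|w_j\|^2=\mathbb E|w_j|^2$. A trajectory $w=(y^w,u^w)$ is *homogeneous* if $y^w_{j+1}=F_jw_j$. Polarizing (4) and summing over the stages gives, for $w$ homogeneous and $z$ a trajectory of (1),

$$\langle w,Mz\rangle=(y_t^w)^TP_ty_t+\sum_{j=t}^{N-1}\mathbb E\Big[(u^w_j-K_j^\circ y^w_j)^TH_j(u_j-K_j^\circ y_j)+(y^w_{j+1})^TP_{j+1}c_j\Big].\tag{5}$$

For a bounded gain $K=(K_t(s))$, let $|y|^2_{P_t^K}$ be the reference cost of the policy $u=Ky$. We shall use the following comparison principle, valid for $V_N=M_N$ and $0\le\delta<1$:

$$|(y,K_ty)|^2_{G_t^V}\le|y|^2_{V_t}+\delta|y|^2\ \text{ for all }t,s,y\quad\Longrightarrow\quad P^K\preceq\frac{V}{1-\delta}.\tag{6}$$

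It follows by summing along the closed-loop trajectory and using $|y|^2\le|z|^2_M$.

## 3 Estimates on optimal and nearly optimal solutions

The first result collects a priori bounds. It also shows that the distant future can be replaced by the reference problem. Given $t$ and $T\ge1$, the *truncated problem* is obtained by replacing $h_j$ with $|z|^2_{M_j}$ and $c_j$ with $0$ for all $j\ge t+T$.

**Theorem 3.1** *Let Assumption 2.1 hold, and put $p_t=\frac12\nabla_yJ_t^\circ$.*

*(a) The functions $g_t^\circ$ are unique, $P_t\preceq\frac12\nabla_y^2J_t^\circ\preceq\chi P_t$, and, at $z=(y,g_t^\circ(s,y))$,*

$$\tfrac12\nabla h_t(s,z)+\mathbb E\big[F_t^Tp_{t+1}(\varphi_t,F_tz+c_t)\big]=(p_t(s,y),0).\tag{7}$$

*The optimal trajectory $z^\circ$ from $(t,s,y)$ satisfies, for every homogeneous $w$,*

$$\langle w,\tfrac12\nabla h(z^\circ)\rangle=(y_t^w)^Tp_t(s,y).\tag{8}$$

*(b) The functions $g_t^\circ$ and $p_t$ are bounded by $\kappa^C(1+|y|)$. They are $\kappa^C$-Lipschitz in $y$ and $(L\kappa)^{CN}(1+|y|)$-Lipschitz in $s$.*

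*(c) For $t<N$, $\|z^\circ\|^2\le\kappa^C(N-t+|y|^2)$.*

*(d) The optimal trajectory $z'$ of the truncated problem satisfies*

$$\|z'\|\le\kappa^C\sqrt T(1+|y|),\qquad|u_t'-g_t^\circ(s,y)|\le\kappa^C\sqrt T\,e^{-T/(2\kappa^2)}(1+|y|).\tag{9}$$

*Assumption 2.1 (iv) is needed only for the Lipschitz continuity in $s$.*

The next result concerns the reference problem. We measure the relative error of a gain by

$$\theta(K):=\min\{\theta\ge0:\ P_t^K(s)\preceq(1+\theta^2)P_t(s)\text{ for all }t,s\}.$$

The gain that minimizes $|(y,u)|^2_{G_t^V}$ over $u$ is called *greedy* for $V$. One step of policy iteration maps $K$ to the gain $K^+$ that is greedy for $P^K$. What matters below is that the tolerance on $\theta$ depends only logarithmically on $\kappa$.

**Theorem 3.2** *Consider a reference problem with bounded data, uniformly positive definite weights, $|z|_M^2\ge|y|^2$, and $P\preceq\kappa I$. Let $\Lambda:=3+\lceil\log(4\kappa)\rceil$, and suppose that $\theta:=\theta(K)\le1/(10\Lambda)$.*

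*(a) If $w$ is homogeneous, $y_t^w=0$, and $u_j^w=K_jy_j^w+r_j$, then $\frac89\|r\|_H\le\|w\|_M\le\frac{10}9\|r\|_H$.*

*(b) $\theta(K^+)\le2\Lambda\theta^2$.*

*(c) If $M\preceq M'\preceq(1+\tau)M$, the relative error of $K$ for the weights $M'$ is at most $\sqrt{1+\tau}\,\theta+\tau$.*

Finally, we pass to a finite model. Fix $\varepsilon\in(0,1/4]$ and $R\ge1$, and put

$$X_R:=\{(s,y):s\in S,\ |y|\le R\},\qquad D:=d+m+N+\kappa+\varepsilon^{-1}+\log(LR).$$

In a *finite model* with parameters $n$ and $b$, each $\xi_t$ is uniform on a list of $n$ of its values. The factor lies on the grid of mesh $2^{-b}$ in $S$, and $\varphi_t$ is replaced by any grid-valued map within $2^{1-b}$ of it in each coordinate. The other data are unchanged. Hats denote quantities of the finite model.

**Theorem 3.3** *Let Assumption 2.1 hold. There exist $n,b\le D^C$ such that, if the lists consist of independent samples, then the following hold with probability at least $1-2^{-D}$. First, $\hat P\preceq2\kappa I$. Second,*

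$$|\hat g_t^\circ(\hat x)-g_t^\circ(x)|\le\tfrac\varepsilon4(1+|y|)\tag{10}$$

*for all $t$, all $x=(s,y)\in X_R$, and all states $\hat x$ of the finite model within $2^{-b}$ of $x$ in each coordinate.*

The finite model still has exponentially many factor values and $n^N$ noise paths.

## 4 Suboptimal solutions via deep networks

**Definition 4.1** *A* ReLU network *is an acyclic network whose units compute $\max\{0,\cdot\}$ of an affine function of the inputs and of earlier units, and whose outputs are affine functions of these. Its* size *is the number of its weights and biases.*

Let $Z(b)\ge1$ be a nondecreasing bound with the following property. For every $t$ and every fixed $\xi$, a Boolean circuit with $Z(b)$ gates evaluates $\varphi_t(\cdot,\xi)$, $F_t(\cdot,\xi)$, $c_t(\cdot,\xi)$, $M_t$, and $\nabla h_t$ within $2^{-b}$, at arguments with $b$ binary digits on each side of the point. We call the data *efficiently computable* if $Z(b)$ is polynomial in $D$ and $b$. This holds when these maps are affine, or are given by ReLU networks of polynomial size with weights at most $2^D$ in absolute value.

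**Theorem 4.1** *Let Assumption 2.1 hold. For each $t<N$, there exists a ReLU network $\tilde g_t$ such that*

$$|\tilde g_t(s,y)-g_t^\circ(s,y)|\le\varepsilon(1+|y|)\qquad\text{for all }(s,y)\in X_R,\tag{11}$$

*and whose size is at most*

$$Z(D^C)\;D^{\,C\left(\log^2\kappa+\sqrt\chi\,\log(\kappa/\varepsilon)\right)}.\tag{12}$$

*If $c_t=0$ and $h_t=|z|^2_{M_t(s)}$ for all $t$, the exponent can be replaced by $C(\log^2\kappa+\log\log(1/\varepsilon))$.*

The proof uses two lemmas. In both, we work in a finite model given by Theorem 3.3, drop the hats, and write $\kappa$ for $2\kappa$. We construct Boolean circuits, and convert them to networks at the end.

All the numbers below have magnitude at most $2^{D^C}$, all divisors have inverses of magnitude at most $2^{D^C}$, and all simulations have at most $N$ stages. Hence arithmetic with $D^C$ digits makes the rounding errors negligible compared with the tolerances $\delta\ge D^{-C}$ that we use. Gains and iterates are *defined* as the outputs of their circuits. Rounding errors therefore do not accumulate from one construction to the next, and one word length serves throughout.

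We call $V$ a *Lyapunov function* for $K$ if

$$\tfrac12I\preceq V_t\preceq3\kappa I,\qquad\mathbb E\,|F_t\,(y,K_ty)|^2_{V_{t+1}}\le|y|^2_{V_t}\quad\text{for all }t,s,y.\tag{13}$$

A *node* $\nu$ at stage $j$ consists of an initial stage $t$, an initial factor, and the noise values at stages $t,\dots,j-1$. We write $\mathbb E_\nu$ for the corresponding conditional expectation. A circuit computes an adapted process if it returns the value of the process at any given node.

**Lemma 4.1** *Let $\|K\|\le\kappa^C$, let $V$ be a Lyapunov function for $K$, and let $q$ be an adapted process that may depend on $D^C$ additional input bits. Suppose that $K$, $V$, $q$, and the data are computed by circuits of size at most $\Sigma$. For a node $\nu$ at stage $j$ and a coordinate vector $e$, let $w$ be the homogeneous trajectory that has $w_j=e$ and follows $K$ after stage $j$. Then, for $\delta\ge D^{-C}$, a circuit of size $D^C\Sigma$ computes $\mathbb E_\nu\sum_{l\ge j}w_l^Tq_l$, for all inputs, with error at most*

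$$\delta\Big(1+\big(\mathbb E_\nu\textstyle\sum_{l\ge j}|q_l|^2\big)^{1/2}\Big).\tag{14}$$

**Proof.** Put $U_l=1+|y_l^w|^2_{V_l}$. Starting at $\nu$, draw a path by choosing each of the $n$ successors of a node at stage $l$ with probability proportional to its value of $U_{l+1}$. These probabilities are computed by inspecting all the successors. We round them to dyadic probabilities, decreasing none by more than a factor $1+1/N$.

Let $\ell_l$ be the ratio of the original probability of the path up to stage $l$ to its new probability. By (13), $\mathbb E_iU_{i+1}\le U_i$ for $i>j$. Thus, for $l>j$,

$$\ell_l\le3\prod_{i=j}^{l-1}\frac{\mathbb E_iU_{i+1}}{U_{i+1}}\le\frac{3\,\mathbb E_\nu U_{j+1}}{U_l}\le\frac{\kappa^C}{U_l}.$$

Since $|w_l|^2\le\kappa^CU_l$, we obtain $\ell_l|w_l|^2\le\kappa^C$. This also holds for $l=j$, where $\ell_j=1$.

The estimator $Y=\sum_l\ell_lw_l^Tq_l$ is unbiased under the new law, and its second moment is at most

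$$(N+1)\sum_l\mathbb E_\nu\big[\ell_l|w_l|^2|q_l|^2\big]\le(N+1)\kappa^C\,\mathbb E_\nu\sum_l|q_l|^2.$$

By Chebyshev's inequality, a mean of $D^C$ copies of $Y$ satisfies (14) with probability at least $3/4$. There are at most $2^{D^C}$ inputs. By Hoeffding's inequality and a union bound, the median of $D^C$ such means satisfies (14) for all of them at once, with probability at least $1-2^{-D}$. We fix random bits for which it does. $\square$

**Lemma 4.2** *Circuits of size $Z(D^C)D^{C\log^2\kappa}$ compute a gain $K$ with $\theta(K)\le1/(10\Lambda)$, and a Lyapunov function for $K$.*

**Proof.** We add a fictitious control $\zeta_t\in\mathbb R^{d_2+m}$. For $\lambda>0$, consider

$$y_{t+1}=F_t(z_t+\zeta_t),\qquad\text{with stage cost }\ |z_t|^2_{M_t}+\lambda|\zeta_t|^2$$

and unchanged final cost. Its Riccati matrices satisfy $P^{(\lambda)}\preceq P\preceq\kappa I$, because $\zeta=0$ is admissible. So Theorem 3.2 applies, with the same $\Lambda$ for every $\lambda$. Write $\theta_\lambda$ for the relative error in this problem, and put $\theta_0=1/(20\Lambda)$. We use only values $\kappa^{-C}\le\lambda\le\kappa^C$. For these, every gain with $\theta_\lambda\le1$ has norm at most $\kappa^C$.

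*Initialization.* Let $\lambda=\theta_0^2/2$. Choose $u$ to minimize $|z|^2_{M_t}$, and put $\zeta=-z$. The next state is zero, and the cost is at most $(1+\lambda)\min_u|z|_{M_t}^2\le(1+\lambda)|y|^2_{P_t^{(\lambda)}}$. After rounding $u$, we still have $\theta_\lambda\le\theta_0$. The identity is a Lyapunov function.

*An inexact step of policy iteration.* Suppose that $\theta_\lambda(K)\le2\theta_0$, and that $K$ and a Lyapunov function have circuits of size $\Sigma\ge Z(D^C)$. An entry of $P_t^K(s)$ is the weighted inner product of two closed-loop trajectories that start from coordinate vectors. Apply Lemma 4.1, taking for $q$ one of these trajectories multiplied by the weights. This process is computed by simulation and has norm at most $\kappa^C$. We obtain a circuit of size $D^C\Sigma$ for symmetric matrices $V'$ with $\|V'-P^K\|\le\delta$ everywhere. Let $K'$ be the greedy gain for $V'$, computed within $\delta$.

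The matrices $G^{P^K}$ lie between $\kappa^{-C}I$ and $\kappa^CI$. Hence $\|K'-K^+\|\le\kappa^C\delta$, provided that $\delta\le\kappa^{-C}$ for a large enough $C$. Moreover,

$$|(y,K^+y)|^2_{G^V}\le|y|_V^2\qquad\text{for both }V=P^{K^+}\text{ and }V=P^K.$$

Replacing $K^+$ by $K'$, and $P^K$ by $V'$, perturbs these inequalities by at most $\kappa^C\delta|y|^2$. The first one, with (6) and Theorem 3.2 (b), gives

$$\theta_\lambda(K')\le2\Lambda\,\theta_\lambda(K)^2+(\kappa^C\delta)^{1/2}.\tag{15}$$

The second one gives, along the closed loop of $K'$,

$$\mathbb E_t|y_{t+1}|^2_{V'_{t+1}}\le|y_t|^2_{V'_t}-\tfrac12|y_t|^2.\tag{16}$$

Since $I\preceq P^K\preceq2\kappa I$, it follows that $V'$ is a Lyapunov function for $K'$. Since $2\Lambda(2\theta_0)^2=0.4\,\theta_0$, a choice $\delta=\kappa^{-C}$ gives $\theta_\lambda(K')\le\theta_0$.

*Continuation.* Given $\theta_\lambda(K)\le\theta_0$, multiply $\lambda$ by $1+\theta_0/2$. By Theorem 3.2 (c), the relative error of $K$ is now at most $2\theta_0$. Property (13) does not involve $\lambda$, so one inexact step restores the bound $\theta_0$. After $O(\Lambda\log\kappa)=O(\log^2\kappa)$ repetitions, $\lambda$ exceeds any prescribed fixed power of $\kappa$. Each repetition multiplies the circuit size by $D^C$.

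*Removal of the fictitious control.* For the last gain $K$, we have $|z|^2+\lambda|\zeta|^2\le|y|^2_{P^K}\le2\kappa|y|^2$. Setting $\zeta=0$ therefore changes $|y_{t+1}|_V^2$ by at most $18\kappa^4\lambda^{-1/2}|y_t|^2$, for any $0\preceq V\preceq3\kappa I$. By (6) with $V=P^K$, the resulting gain for the reference problem has cost matrices at most

$$(1-18\kappa^4\lambda^{-1/2})^{-1}(1+\theta_0^2)P^{(\lambda)}\preceq(1+4\theta_0^2)P,$$

once $\lambda$ is a large enough power of $\kappa$. By (16), the Lyapunov property is preserved too. $\square$

**Proof of Theorem 4.1.** *Step 1: preconditioning.* Take $K$ from Lemma 4.2. The $uu$-block of $G^{P^K}$ lies between $H$ and $(1+\theta(K)^2)H$, and $H\succeq I$. So one more application of Lemma 4.1 gives a circuit for matrices $W$ with $0.99H\preceq W\preceq1.02H$.

Let $(s,y)$ be a grid state at stage $t$ with $|y|\le R+1$. We treat it as an input of all the circuits below. Take $T=\lceil C\kappa^2\log(\kappa/\varepsilon)\rceil$, so that the truncation error in (9) is at most $\varepsilon(1+|y|)/16$. In the truncated problem, write $u_j=K_jy_j+r_j$, and let $\Psi(r)$ be the total cost as a function of the adapted process $r$.

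By Theorem 3.2 (a), the change $w$ in the trajectory caused by a change $r$ satisfies $\frac12\|r\|_W^2\le\|w\|_M^2\le2\|r\|_W^2$. By Assumption 2.1 (ii), in the norm $\|\cdot\|_W$, the function $\Psi$ is therefore $1$-strongly convex and its gradient is $4\chi$-Lipschitz. Put $\Gamma=\sqrt T(1+|y|)$. By (9), the minimizer $r^\circ$ satisfies $\|r^\circ\|_W\le\kappa^C\Gamma$.

*Step 2: evaluation of gradients.* Suppose that $r$ is computed by a circuit. Simulation along a path computes the corresponding trajectory, and hence the process $q$ of gradients of the truncated stage costs. These gradients vanish at $z=0$ from stage $t+T$ on, so

$$\|q\|\le\kappa^C(\Gamma+\|r-r^\circ\|_W).$$

At a node at stage $j$, the gradient of $\Psi$ for the inner product of $\|\cdot\|_W$ equals $W_j^{-1}$ times a vector. The entries of this vector are the expectations in Lemma 4.1, with $e$ ranging over the control coordinates. Squaring (14), averaging over the nodes, and summing over stages and coordinates bounds the norm of the error by $D^C\delta(1+\|q\|)$. After decreasing $\delta$, we obtain a circuit, larger by a factor $D^C$, that computes the gradient with an error $e$ such that

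$$\|e\|_W\le\delta\,(\Gamma+\|r-r^\circ\|_W).\tag{17}$$

*Step 3: acceleration.* Put $\alpha=(4\chi)^{-1/2}$ and $r^0=\bar r^0=0$, and iterate

$$r^k=\bar r^{k-1}-\frac{\nabla\Psi(\bar r^{k-1})+e^k}{4\chi},\qquad\bar r^k=r^k+\frac{1-\alpha}{1+\alpha}(r^k-r^{k-1}).$$

Here $e^k$ is the error of Step 2, including rounding. For a $1$-strongly convex function with $4\chi$-Lipschitz gradient on a Euclidean space, and for arbitrary errors, [19, Proposition 4] states that, with $\omega=\sqrt{1-\alpha}$,

$$\sqrt{\Psi(r^k)-\Psi(r^\circ)}\le\omega^k\sqrt{2(\Psi(0)-\Psi(r^\circ))}+\sqrt2\sum_{i=1}^k\omega^{k-i}\|e^i\|_W.$$

By strong convexity and $1/(1-\omega)\le4\sqrt\chi$, it follows that

$$\|r^k-r^\circ\|_W\le\kappa^C\Gamma\omega^k+8\sqrt\chi\,\max_{i\le k}\|e^i\|_W.$$

For $\delta\le\kappa^{-C}$, induction with (17) shows that $\|r^k-r^\circ\|_W\le\kappa^C\Gamma$ for all $k$. In particular, the values at single nodes are at most $n^{N/2}\kappa^C\Gamma\le2^{D^C}$, as our convention on word length requires. Substituting the bound back gives $\|r^k-r^\circ\|_W\le\kappa^C\Gamma(\omega^k+\delta)$.

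Take $\delta=(\varepsilon/\kappa)^C$ and $k=\lceil C\sqrt\chi\log(\kappa/\varepsilon)\rceil$. The initial node has probability one, so $K_t(s)y+r_t^k$ is within $\varepsilon(1+|y|)/8$ of the optimal control of the finite model. Each iteration multiplies the size by $D^C$. The resulting circuit therefore has size (12).

In the purely quadratic case, we replace Steps 1–3 by further inexact steps of policy iteration on the reference problem, with $\delta=(\varepsilon/\kappa)^C$. By (15), $O(\log\log(\kappa/\varepsilon))$ steps give $\theta(K)\le\varepsilon/(8\sqrt\kappa)$. By (5), $|(K_t-K_t^\circ)y|\le\theta(K)|y|_{P_t}\le\varepsilon|y|/8$.

*Step 4: conversion to a network.* ReLU units implement Boolean gates exactly on inputs in $\{0,1\}$. For $i=0,\dots,n'-1$, add $2^{-b}i/n'$ to every coordinate of $x\in X_R$ and round down to the grid. We extract the digits by bisection, using ramps of width $2^{-b}/(3n')$ in place of comparisons. The extraction is exact unless a shifted coordinate is within that width of a grid value. Each coordinate is this close for at most one $i$, so at most $d$ shifts are exceptional.

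Apply a copy of the circuit to each shift. By (10), each non-exceptional copy is within $\varepsilon(1+|y|)/2$ of $g_t^\circ(x)$. Clip every output coordinate at $\pm\kappa^C(1+\sum_l|y_l|)$, which is a ReLU operation. By Theorem 3.1 (b), this leaves the non-exceptional copies unchanged. It also bounds the error of the others by $D^C(1+|y|)$. The average of the $n'$ copies satisfies (11) for some $n'\le D^C$. $\square$

The approximation errors of the single stages do not compound over the horizon.

**Theorem 4.2** *Let Assumption 2.1 hold. There exist ReLU networks $\tilde g_0,\dots,\tilde g_{N-1}$, of total size bounded as in Theorem 4.1, such that, for all $t<N$ and $(s,y)\in X_R$,*

$$0\le\tilde J_t(s,y)-J_t^\circ(s,y)\le\varepsilon^2\,(N-t+|y|^2).$$

**Proof.** Apply Theorem 4.1 with accuracy $\varepsilon'=\varepsilon\kappa^{-C}$ and radius $R'=\kappa^{CN}R$. This changes only the constants in (12). By (11) and Theorem 3.1 (b), the closed-loop trajectory $\tilde z$ has all its states in $X_{R'}$.

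Let $\Delta=\tilde J_t-J_t^\circ$. By Theorem 3.1 (a), using $u$ instead of $g_j^\circ$ at one stage, and acting optimally afterwards, costs at most $\chi|u-g_j^\circ|^2_{H_j}$ more. Summing along $\tilde z$ gives

$$\Delta\le\kappa^C\varepsilon'^2(N-t+\|\tilde z\|^2).$$

On the other hand, (8) and strong convexity give $\|\tilde z-z^\circ\|^2\le\Delta$. Hence $\|\tilde z\|^2\le2\Delta+\kappa^C(N-t+|y|^2)$, by Theorem 3.1 (c). Substituting and absorbing the term in $\Delta$ proves the claim. $\square$

For systems that store wealth, goods, or water, one typically has $\|A_t\|\le1$. No hypothesis on the Riccati matrices is then needed.

**Corollary 4.1** *Let Assumption 2.1 (i), (ii), (iv) hold, let the data be efficiently computable, and suppose that $\mathbb E\,A_t^TA_t\preceq I$ for all $t,s$. Then the error bounds of Theorems 4.1 and 4.2 are attained with size $\exp\big(O(\log^3D+\sqrt\chi\log^2D)\big)$.*

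**Proof.** The control $u=0$ shows that $P_t\preceq(N+1)\kappa I$. Apply the two theorems with $(N+1)\kappa$ in place of $\kappa$. $\square$

If the noise lists and the random bits are drawn rather than fixed, the proof of Theorem 4.1 becomes a randomized algorithm. It needs the constants of Assumption 2.1, and otherwise accesses the problem only by sampling the noise and evaluating the data. The number of evaluations is at most the power of $D$ in (12). The next theorem shows that no algorithm of this kind is polynomial in $D$.

**Theorem 4.3** *There is $c>0$ such that, for arbitrarily large $\kappa$, the following holds with $\varepsilon=1/10$ and $R=1$. There is a family of problems that satisfy Assumption 2.1 with bilinear dynamics, $d_2=1$, $c_t=0$, $h_t=|z|^2_{M_t(s)}$, and $D\le2\kappa$, and that differ only in $M_N$. At a certain fixed state in $X_R$, every randomized algorithm that attains (11) for $t=0$ with probability $2/3$ on each member needs $D^{c\log\kappa}$ evaluations of $M_N$ in the worst case.*

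**Proof.** Let $\mathsf R$ denote randomized query complexity with error probability $1/3$. Let $n=2^k$ with $k$ even and large, and let $\mathcal H$ be the orthogonal Walsh–Hadamard matrix of order $n$. For $a,b\in\{\pm1\}^n$ such that $\mathcal Ha=\sigma b$ with $\sigma=\pm1$, define the partial Boolean function $f(a,b)=\sigma$.

By [9, Theorem 1.4], $\mathsf R(f)$ is at least $n^{1/4}$ up to logarithmic factors. By [8, Corollary 1] and error reduction, $\mathsf R(f'\circ f)=\Omega(\mathsf R(f')\sqrt{\mathsf R(f)})$ for all partial Boolean functions $f'$. By induction, evaluating a complete tree of $f$-gates of depth $k$ requires at least $n^{k/11}$ queries to its leaves. Write $\mathrm{val}(v)$ for the value of a vertex $v$ of this tree.

We encode the tree in a problem with $N=k+1$, $m=n$, and $M_t=I$ for $t<N$. At stage $t\ge1$, the factor describes a vertex $v$ of depth $t-1$ and a sign $\sigma$. At stage 1 these are the root and $+1$. For $t\ge1$, the noise $(e,i,\tau)$ is uniform on $\{1,2\}\times\{1,\dots,n\}\times\{\pm1\}$. The next sign is $\tau$. The next vertex is the child that supplies $a_i$ if $e=1$, and $b_i$ if $e=2$. Moreover,

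$$y_{t+1}=u_{t,i}-\tau y_t\quad(e=1),\qquad y_{t+1}=\sigma(\mathcal Hu_t)_i+\tau y_t\quad(e=2).$$

The factor is stored by writing the binary code of each noise value into its own block of coordinates. So $d_1=k(k+2)$, and the dynamics is bilinear.

At a leaf, let $M_N(v,\sigma)=8n^3$ if $\mathrm{val}(v)=\sigma$, and $M_N(v,\sigma)=1$ otherwise. Extend $M_N$ to $S$ by

$$M_N(s)=1+(M_N(\bar s)-1)\max\{0,1-2\|s-\bar s\|_\infty\},$$

where $\bar s$ is a corner of $S$ nearest to $s$. One evaluation of $M_N$ then requires at most one leaf.

We claim that, at height $j$ above the leaves,

$$P(v,\sigma)\ge8n^32^{-j}\ \text{ if }\mathrm{val}(v)=\sigma,\qquad P(v,\sigma)\le2^j(n+2)-(n+1)\ \text{ otherwise.}\tag{18}$$

This holds for $j=0$. For the inductive step, take $y=1$, and let $a,b$ be the values of the children of $v$. Call a successor *matching* if $\tau$ equals the value of the selected child.

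If $\mathcal Ha=\sigma b$, the matching successors contribute, for every $u$, at least

$$\frac{8n^32^{1-j}}{4n}\big(|u-a|^2+|\sigma\mathcal Hu+b|^2\big)=\frac{8n^32^{1-j}}{4n}\big(|u-a|^2+|u+a|^2\big)\ge8n^32^{-j}.$$

If $\mathcal Ha=-\sigma b$, choose $u=a$. The next state is $0$ at the matching successors and $\pm2$ at the others, which have total probability $1/2$. The cost is at most $n+1+2\big(2^{j-1}(n+2)-(n+1)\big)$. This proves (18).

At the root, therefore, $P\ge8n^2$ or $P\le2n^2$, according to the value of the tree. At stage 0, let $y_1=y_0+\beta u_{0,1}$ with $\beta=1/(8n^2)$. For $y_0=1$, the first component of the optimal control has modulus $\beta P/(1+\beta^2P)$. This is at least $3/4$ in the first case and at most $1/4$ in the second. An approximation within $2\varepsilon=1/5$ thus determines the value of the tree.

Finally, $u=0$ gives $P_t\le8n^3+N$. So Assumption 2.1 holds with $\kappa=9n^3$, $\chi=1$, and $L=16n^3$. For large $n$, we have $D\le2\kappa\le n^4$, and hence $n^{k/11}\ge D^{(\log\kappa)/176}$. $\square$

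## 5 Discussion

Under Assumption 2.1 and for efficiently computable data, Theorems 4.1 and 4.2 separate the possible sources of complexity. The dimension and the horizon appear only in the base of (12). The conditioning and the accuracy enter the exponent only through their logarithms. The one quantity that enters the exponent through a power is $\chi$, which measures how far the costs are from being quadratic. The smoothness required is independent of the dimension: two derivatives in the controlled variables, and Lipschitz continuity in the factor.

For quadratic problems at fixed accuracy, the best exponent of $D$ for methods based on evaluations lies between $c\log\kappa$ and $C\log^2\kappa$. Quasi-polynomial growth is thus the correct order for such methods, although the exact exponent remains open. Theorem 4.3 is not a lower bound on the size of arbitrary networks, which could exploit an explicit description of the data.

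The networks constructed here are deep, whereas those of [10] have one hidden layer. The results do not cover constraints on the control or products of the control with the controlled state. They also do not assert that gradient-based training finds these networks.

## Appendix

We begin with a sensitivity estimate. Let $\varrho=(1-\kappa^{-2})^{1/2}$.

**Lemma A.1** *Let Assumption 2.1 (i)–(iii) hold. Let $z$ be a trajectory from $(t,s,y)$ with arbitrary square-integrable offsets $c_j$. Let $\bar M$ and $q$ be adapted, with $M\preceq\bar M\preceq\chi M$. Suppose that, for some vector $p$, one has $\langle w,\bar Mz+q\rangle=(y_t^w)^Tp$ for all homogeneous $w$. Then*

$$|u_t|+|p|\le\kappa^C\Big(|y|+\sum_{j\ge t}\varrho^{\,j-t}(\|q_j\|+\|c_j\|)\Big).$$

**Proof.** Form the Riccati recursion for $\bar M$, using conditional expectations, and let $\bar P,\bar K,\bar H$ be the resulting adapted matrices. By monotonicity and homogeneity, $I\preceq\bar P\preceq\chi P\preceq\kappa^2I$. Also $\bar H\succeq I$ and $\|\bar K\|\le\kappa$.

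Along $\bar K$, we have $\mathbb E_j|y_{j+1}|^2_{\bar P}\le|y_j|^2_{\bar P}-|y_j|^2\le\varrho^2|y_j|^2_{\bar P}$. Hence a homogeneous $w$ that starts with $w_t=(a,e)$ and then follows $\bar K$ satisfies $\|w_j\|\le\kappa^C\varrho^{j-t}|w_t|$. Identity (5) for $\bar M$ now gives

$$\big|a^T(p-\bar P_ty)-(e-\bar K_ta)^T\bar H_t(u_t-\bar K_ty)\big|\le\kappa^C|w_t|\sum_{j\ge t}\varrho^{\,j-t}(\|q_j\|+\|c_j\|).$$

Taking $a=0$ bounds $u_t$. Taking $e=\bar K_ta$ bounds $p$. $\square$

**Proof of Theorem 3.1.** We prove (a) by backward induction. The function

$$Q_t(s,z)=h_t(s,z)+\mathbb E\,J^\circ_{t+1}(\varphi_t,F_tz+c_t)$$

is $\mathcal C^2$ in $z$, with $G_t^P\preceq\frac12\nabla^2Q_t\preceq\chi G_t^P$. So it has a unique minimizer in $u$. By the implicit function theorem, this minimizer is $\mathcal C^1$ and $\kappa^C$-Lipschitz in $y$. The Hessian of $J_t^\circ$ is the Schur complement of the $uu$-block of $\nabla^2Q_t$, and monotonicity of Schur complements gives the stated bounds. Equation (7) combines the first-order condition with the envelope identity. Multiplying it by $w_j$ and summing the expectations over the stages gives (8).

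For (b), write $\frac12\nabla h_j(z_j^\circ)=\bar M_jz_j^\circ+\frac12\nabla h_j(0)$, where $\bar M_j$ is the average of $\frac12\nabla^2h_j$ over the segment $[0,z^\circ_j]$. Then (8) and Lemma A.1 give the growth bounds. Next, suppose that $p_{t+1}$ is $L_{t+1}(1+|y|)$-Lipschitz in $s$. Then $\frac12\nabla Q_t$ is $L\kappa^C(1+L_{t+1})(1+|z|)$-Lipschitz in $s$. It is also $1$-strongly monotone and $\kappa^C$-Lipschitz in $z$. By (7), we may take $L_t=L\kappa^C(1+L_{t+1})$ for both $g^\circ_t$ and $p_t$, starting from $L_N=L$.

For (c), let $z^0$ be the trajectory of (1) under the gain $K^\circ$, and put $a_j^2=\mathbb E|y^0_j|^2_{P_j}$. By (4), $\|z_j^0\|\le a_j$ and

$$a_{j+1}\le(1-1/\kappa)^{1/2}a_j+\sqrt\kappa\,\|c_j\|.$$

Hence $\|z^0\|\le\kappa^C(|y|+\|c\|)$. Equation (8) with $w=z^0-z^\circ$, together with strong convexity, gives $\|z^0-z^\circ\|\le\frac12\|\nabla h(z^0)\|$. Therefore

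$$\|z^\circ\|\le\kappa^C\big(|y|+\|c\|+\|\nabla h(0)\|\big).$$

This proves (c). Applied to the truncated problem, it also proves the first bound in (9).

For the second bound, subtract the identities (8) of the two problems. The difference $z^\circ-z'$ starts from the state $0$ and satisfies the hypothesis of Lemma A.1, with $\bar M_j$ averaged over $[z_j',z_j^\circ]$. Its offsets and linear terms vanish for $j<t+T$. For $j\ge t+T$, they are $c_j$ and $q_j=\frac12\nabla h_j(z_j')-M_jz_j'$, whose norms are at most $\kappa^C\sqrt T(1+|y|)$. Summing the geometric series concludes the proof. $\square$

In the next lemma, $\Pi_j$, $\Pi_{<i}$, and $\Pi_{\ge i}$ denote the orthogonal projections that restrict a process to the indicated stages.

**Lemma A.2** *Let $\mathcal T$ be an operator with $\Pi_i\mathcal T\Pi_j=0$ for $i<j$. Suppose that $\|\Pi_j\mathcal T\Pi_j\|\le\gamma$ and $\|\Pi_{\ge i+l2^k}\mathcal T\Pi_{<i}\|\le\gamma2^{-l}$ for all $i,j$ and all integers $l\ge0$. Then $\|\mathcal T\|\le(k+3)\gamma$.*

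**Proof.** Divide the stages into consecutive blocks of length $2^k$. The part of $\mathcal T$ that acts within the blocks is the sum of the diagonal and of $k$ further operators, one for each dyadic scale. Each of these maps the first half of every dyadic interval of its scale to the second half. It is thus a direct sum of operators of norm at most $\gamma$. Similarly, the part that maps each block to the $(l+1)$-th following block is a direct sum of norm at most $\gamma2^{-l}$. The total is at most $(1+k+2)\gamma$. $\square$

**Proof of Theorem 3.2.** Fix $t$ and $s$. For a homogeneous trajectory with initial state $a$, put

$$v_j=H_j^{1/2}(u_j-K_j^\circ y_j),\qquad\rho_j=H_j^{1/2}(u_j-K_jy_j).$$

The difference $v_j-\rho_j$ depends linearly on $a$ and on the earlier values of $\rho$. Hence $v=o+(I+\mathcal L)\rho$, where $o$ depends only on $a$ and the bounded operator $\mathcal L$ is strictly lower triangular. By (5), the cost of the trajectory is $|a|^2_{P_t}+\|v\|^2$. Taking $\rho=0$ shows that $\|o\|\le\theta|a|_{P_t}$.

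Let $k=\lceil\log(4\kappa)\rceil$. Since $P^K\preceq2\kappa I$, the quantity $\mathbb E|y_j|^2_{P^K}$ decreases along $K$ by a factor at most $1-1/(2\kappa)$ per stage. Over $2^k$ stages, the factor is at most $1/4$. Take $a=0$ and $\rho$ supported before stage $i$, and let $i'=i+l2^k<N$. The trajectory follows $K$ from stage $i$ on, and $P^K-P\preceq\frac{\theta^2}{1+\theta^2}P^K$. Therefore

$$\|\Pi_{\ge i'}\mathcal L\rho\|^2=\mathbb E|y_{i'}|^2_{P^K-P}\le\frac{\theta^24^{-l}}{1+\theta^2}\,\mathbb E|y_i|^2_{P^K}\le\theta^24^{-l}\,\mathbb E|y_i|_P^2\le\theta^24^{-l}\|v\|^2.$$

The last inequality holds because $\mathbb E|y_i|_P^2$ is at most the total cost.

Lemma A.2 thus applies to $\mathcal L$ with $\gamma=\theta(1+\|\mathcal L\|)$, and gives $\|\mathcal L\|\le\Lambda\theta(1+\|\mathcal L\|)$. Since $\Lambda\theta\le1/10$,

$$\|\mathcal L\|\le\eta:=\Lambda\gamma\le\tfrac{10}9\Lambda\theta\le\tfrac19.$$

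This proves (a), because $\|w\|_M=\|(I+\mathcal L)H^{1/2}r\|$.

For (b), let $\mathcal T=\sum_j\Pi_j\mathcal L^*\mathcal L\,\Pi_{<j+1}$ be the lower triangular part of $\mathcal L^*\mathcal L$. For $i'\ge i$, triangularity gives

$$\Pi_{\ge i'}\mathcal T\Pi_{<i}=\Pi_{\ge i'}\mathcal L^*\,\Pi_{\ge i'}\mathcal L\Pi_{<i},\qquad\Pi_j\mathcal T\Pi_j=\Pi_j\mathcal L^*\,\Pi_{\ge j+1}\mathcal L\Pi_j.$$

Lemma A.2, with $\eta\gamma$ in place of $\gamma$, yields $\|\mathcal T\|\le\eta^2$.

Now consider the trajectory of $K^+$ from $a$. By the definition of the greedy gain, $\rho_j$ minimizes the cost when the earlier values of $\rho$ are fixed and the later ones are zero. The first-order condition is

$$\Pi_j(I+\mathcal L)^*\big(o+(I+\mathcal L)\Pi_{<j+1}\rho\big)=0.$$

Since $\Pi_j\mathcal L^*\Pi_{<j+1}=0$, these conditions together read $v=-\mathcal L^*o-\mathcal T\rho$. Moreover, $\rho=(I+\mathcal L)^{-1}(v-o)$. Hence

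$$\|v\|\le\eta\|o\|+\tfrac98\eta^2(\|v\|+\|o\|).$$

Using $\eta\le1/9$, we get $\|v\|\le\frac{81}{71}\eta\|o\|\le2\Lambda\theta^2|a|_{P_t}$, which is (b).

For (c), let $z^K$, $z$, and $z'$ start from the same state. The first follows $K$, and the other two are optimal for $M$ and $M'$, respectively. An optimal trajectory is orthogonal, in its own weights, to the homogeneous trajectories that start from zero. Thus $\|z^K-z\|_M\le\theta\|z\|_M$, and

$$\|z-z'\|^2_{M'}=\langle z,(M'-M)(z-z')\rangle\le\tau\|z\|_M\|z-z'\|_{M'}.$$

It follows that $\|z^K-z'\|_{M'}\le(\sqrt{1+\tau}\,\theta+\tau)\|z\|_M$. Since $\|z\|_M\le\|z'\|_{M'}$, this proves (c). $\square$

**Proof of Theorem 3.3.** By Theorem 3.1 (b), the feedback $g^\circ$, started from $|y|\le R+1$, keeps $|z_j|\le R':=\kappa^{CN}R$ in any finite model. Let $\delta=\varepsilon/(\kappa^C\sqrt N)$. We claim that, for all $t$, all grid points $s$, and all $|z|\le R'$,

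$$\|\hat G_t^P(s)-G_t^P(s)\|\le\delta,\qquad|e_t(s,z)|\le\delta(1+|z|),\tag{19}$$

where

$$e_t(s,z):=\hat{\mathbb E}\big[F_t^Tp_{t+1}(\hat\varphi_t,F_tz+c_t)\big]-\mathbb E\big[F_t^Tp_{t+1}(\varphi_t,F_tz+c_t)\big].$$

Apply Theorem 3.1 (b) to both the given problem and the reference problem. It shows that $p$, $g^\circ$, and $P$ have Lipschitz constants at most $2^{D^C}$ on the sets involved. Hence some $b\le D^C$ makes the effect of replacing $\varphi_t$ by $\hat\varphi_t$ at most $\delta/2$. The same choice ensures $|g_t^\circ(\hat x)-g_t^\circ(x)|\le\varepsilon/8$.

The remaining differences in (19) are sampling errors. After division of the second one by $1+|z|$, the integrands are bounded by $\kappa^C$ and are $\kappa^C$-Lipschitz in $z$. It suffices to control their entries on the factor grid and on a net in $z$, which together have at most $2^{D^C}$ points. Hoeffding's inequality and a union bound give (19), with the stated probability, for some $n\le D^C$.

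Since $|(y,K^\circ y)|^2\le\kappa|y|^2$, the first bound in (19) and (6) give $\hat P\preceq P/(1-\delta\kappa)\preceq2\kappa I$. So Theorem 3.1 (a) and (c) apply to the finite model.

In the finite model, let $z$ be the trajectory of $g^\circ$ from $\hat x$, and let $\hat z$ be the optimal trajectory. Multiplying (7) by $w_j$ and summing in this model gives $\langle w,\frac12\nabla h(z)\rangle=\langle w,e\rangle$ for every homogeneous $w$ that starts from zero. Take $w=z-\hat z$, and subtract (8) for $\hat z$. Strong convexity and (19) yield

$$\|z-\hat z\|\le\|e\|\le\delta(\sqrt N+\|z\|).$$

Hence $\|z-\hat z\|\le2\delta(\sqrt N+\|\hat z\|)\le\varepsilon(1+|y|)/8$, by Theorem 3.1 (c) and the choice of $\delta$. The left-hand side is at least $|g_t^\circ(\hat x)-\hat g_t^\circ(\hat x)|$, and (10) follows. $\square$
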